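# Heat Sharing: A Passivity-Based Mixing Law for Multi-Source District Heating Networks with Ordered Cooling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based controllers let the flows of a district heating network follow constant setpoints. Consumers, however, demand heat. Their flows depend on temperatures, which depend on past flows through transport, heat loss, and mixing. We stabilize this loop with a local law: at every confluence, each inlet supplies a fixed share of the heat flow.

We consider plug flow in a possibly meshed supply network with any number of sources at different constant temperatures. Flow directions are fixed and acyclic, and pipe cooling rates do not decrease downstream. Consumer flows lie between positive bounds and do not increase with temperature. Under instantaneous flow control, we prove that there is exactly one steady state and that it is globally asymptotically stable, with exponential rates on bounded sets. No bound on gains or delays is needed, and every operating point with positive flows can be assigned.

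Conversely, among continuously differentiable, memoryless laws that compute positive inlet fractions from the inlet temperatures and the throughput, only heat sharing has this stability property on all such networks. Stability persists semiglobally under sufficiently fast temperature filters and still faster, exponentially stable hydraulics.

## I. Introduction

Modern district heating networks (DHNs) combine distributed generation units (DGUs) at different temperatures, meshed pipe systems, and mixing connections. Their operation calls for local controllers that need no redesign when the network changes.

Strehle et al. [1] gave such a framework for the hydraulics. They make each subsystem equilibrium-independent passive (EIP) [2] and deduce stability from the interconnection structure. Their flow setpoints are constant and are supplied by a higher control level. A flow setpoint stands for a heat demand only as long as the water temperature is constant.

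When the water arrives colder, a consumer draws more of it. This changes residence times, heat losses, and mixing proportions upstream, and the effect returns after a delay that itself depends on the flows. Friedrich et al. [3] showed, for a linearized system with two suppliers, that mixing and delay can make this loop unstable. Stable flow control therefore does not imply stable heat delivery.

Existing passivity results for the thermal dynamics do not cover this loop. In [4], the temperature model is lumped and the flows are frozen at equilibrium. In the port-Hamiltonian discretization [5], the velocity is a parameter. The delay analysis [6] assumes stationary flows, and the decentralized controllers of [7] are designed for a lumped model. Well-posedness of transport models is studied in [8]. We know of no published global stability result for meshed, multi-source networks with flow-dependent delays and temperature-dependent consumers.

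### A. Contributions

The results below hold under Assumptions 1–3, which require acyclic flow directions, ordered cooling rates, and monotone consumers with flow limits.

Firstly, we identify a port at which a pipe with heat loss and variable flow satisfies an exact storage balance about every equilibrium. The port variables are the flow and the rate of change of the logarithm of the temperature.

Secondly, we design a mixing law that makes confluences passive at this port. With instantaneous flow control, it globally stabilizes any prescribed operating point with positive flows (Theorem 1).

Thirdly, we prove that no other smooth, memoryless, local mixing law does so on all networks (Theorem 2). Fixed mixing ratios fail. So do the fixed feed flows that [1] assigns to grid-feeding DGUs and mixing connections.

Fourthly, we prove semiglobal stability with fast, exponentially stable hydraulics in the loop (Theorem 3).

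Several tools have known origins. Ports containing a time derivative appear in [9]. Entropies of rates, integrated over the fluid in a system, were used for queueing networks in [10]. The Bregman divergence of the log-sum-exp function is a known storage function for the softmax map [11]. The potential in Lemma 1 resembles the logarithmic utilities of [12].

## II. System Setup

We describe the supply layer by a finite digraph $\mathcal G=(\mathcal N,\mathcal E)$ with $n=|\mathcal E|$ edges. Parallel edges are allowed. The edges entering and leaving node $j$ form the sets $\mathcal E_j^+$ and $\mathcal E_j^-$, and edge $i$ starts at node $j(i)$.

Nodes without entering edges are DGUs. All other nodes are junctions, and a junction with several inlets is a *confluence*. Consumers are attached to a set $\mathcal L$ of junctions. An edge is either a pipe of volume $V_i>0$ or a direct feed of zero volume that starts at a DGU. The set $\mathcal P$ of pipes is nonempty.

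**Assumption 1.** The graph has no directed cycle, and every node without leaving edges belongs to $\mathcal L$.

The undirected graph may contain any number of loops. The orientation is that of the intended operating point, and the controllers will maintain it.

## III. Thermal Modeling

Let $T>0$ be the temperature above a common ground temperature. We choose units in which a volume flow $q$ carries the heat flow $qT$, and we call
$$a=-\log T$$
the *level* of the water. A higher level means colder water.

### A. Edge Dynamics

With a volume coordinate $x\in[0,V_i]$, plug flow in pipe $i$ obeys $\partial_tT+q_i(t)\partial_xT=-\kappa_iT$, where $\kappa_i>0$ is the cooling rate. Equivalently,
$$\partial_ta_i+q_i\,\partial_xa_i=\kappa_i,\qquad a_i(t,0)=a_{j(i)}(t),\qquad y_i(t):=a_i(t,V_i).\tag{1}$$
For a direct feed, $y_i$ is the level of its DGU. As a convention, we give direct feeds the rate $\kappa_-:=\min_{i\in\mathcal P}\kappa_i$.

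**Assumption 2.** At every junction $j$, $\kappa_k\le\kappa_i$ for all $k\in\mathcal E_j^+$ and $i\in\mathcal E_j^-$.

The cooling rate is proportional to the heat loss coefficient per unit length divided by the cross section. Assumption 2 holds, for example, for meshed mains of one pipe type that feed successively thinner, faster-cooling branches. It cannot simply be dropped (Section VII-B).

### B. Node Models

Each DGU holds its level constant, so the return temperatures do not act on the supply layer. At a junction $j$, the volume and heat balances are
$$Q_j:=\sum_{k\in\mathcal E_j^+}q_k=g_j(a_j)+\sum_{i\in\mathcal E_j^-}q_i,\qquad Q_je^{-a_j}=\sum_{k\in\mathcal E_j^+}q_ke^{-y_k}.\tag{2}$$
Here $g_j$ is the consumer flow, and $g_j\equiv0$ for $j\notin\mathcal L$.

**Assumption 3.** For $j\in\mathcal L$, the function $g_j:\mathbb R\to[g_-,g_+]$ is Lipschitz and nondecreasing, with $g_->0$.

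This includes the *constant-flow* consumers of [1]. It also includes *constant-power* consumers with demand $P$ and return temperature $T_{\rm r}$. These draw $P/(T-T_{\rm r})$ clipped to $[g_-,g_+]$, and draw $g_+$ if $T\le T_{\rm r}$.

### C. Solutions

Initial profiles are piecewise Lipschitz, with finitely many jumps. We write $\|\cdot\|$ for the supremum norm over all pipes, $\|a\|_{\rm Lip}=\|a\|+\|\partial_xa\|$ for Lipschitz profiles, and $|\cdot|$ for the maximum norm of vectors.

Equation (1) is understood along characteristics:
$$a_i(t,x)=\kappa_it+F_i\big(x-X_i(t)\big),\qquad X_i(t)=\int_0^tq_i.\tag{3}$$
Thus the slope $\partial_xa_i$ travels with the water. Where $F_i$ is Lipschitz, we have almost everywhere
$$\kappa_i-\dot a_{j(i)}=q_i\,\partial_xa_i(t,0),\qquad \kappa_i-\dot y_i=q_i\,\partial_xa_i(t,V_i).\tag{4}$$
A solution is *regular* on a time interval if it is Lipschitz there and its slopes lie between two positive constants.

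## IV. Problem Formulation and Approach

We suppose that a valve or pump controls the flow of each consumer and of all but one inlet of each confluence. The remaining edges form a forest with one DGU in each tree. The controlled flows are therefore independent, like the chord flows in [1, Prop. 1]. Until Section VI-C, they follow their setpoints instantaneously.

**Definition 1.** A *mixing law* for $N$ inlets is a $C^1$ map $w:\mathbb R^N\times(0,\infty)\to\mathbb R^N$ with $w_k>0$ and $\sum_kw_k=1$. It sets $q_k=w_k(y,Q)\,Q$ from the inlet levels $y$ and the throughput $Q$. The resulting mixed level is
$$M(y,Q)=-\log\sum_kw_k(y,Q)e^{-y_k}.\tag{5}$$

**Problem 1.** Find all mixing laws that give a globally asymptotically stable steady state in every network satisfying Assumptions 1–3. Determine which operating points they can assign.

### A. Approach

As in [1], we construct a nonnegative storage function for each edge and node, with supply rates that cancel under interconnection. Because the state is infinite-dimensional, we replace LaSalle's principle by a direct estimate of the storage in terms of the recent dissipation. We must also show that the mixing law never lets a pipe stagnate.

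## V. Passivity-Based Control Design

### A. Heat Sharing

At each junction, choose *shares* $c_k>0$ for $k\in\mathcal E_j^+$, with sum one. The *heat-sharing law* and its mixed level are
$$w_k(y)=\frac{c_ke^{y_k}}{\sum_lc_le^{y_l}}=\frac{c_k/T_k}{\sum_lc_l/T_l},\qquad a_j=M_j(y)=\log\sum_kc_ke^{y_k}.\tag{6}$$
It gives $q_kT_k=c_kQ_jT_j$, so inlet $k$ supplies the fraction $c_k$ of the heat flow. Only local temperatures and the local throughput are used.

The function $M_j$ is convex, increasing, and 1-Lipschitz. Its gradient is $w$, and this property singles out the law.

**Proposition 1.** A mixing law that does not depend on $Q$ satisfies $\nabla M=w$ everywhere if and only if it has the form (6).

*Proof.* The law (6) satisfies the identity by differentiation. Conversely, put $r_k=e^{y_k}$ and $R(r)=e^{M(y)}$. The identity reads $r_k\partial_kR=w_kR$. With $\sum_kw_k=1$ and (5), it gives
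$$\sum_kr_k\partial_kR=R,\qquad\sum_k\partial_kR=1.$$
Hence $R$ is homogeneous of degree one, and $R(r+s\mathbf 1)=R(r)+s$ for $s\ge0$. It follows that
$$R\big(\theta r+(1-\theta)\mathbf 1\big)=\theta R(r)+1-\theta,\qquad 0\le\theta\le1.$$
Differentiating at $\theta=0$ yields $R(r)=\sum_kc_kr_k$ with $c=\nabla R(\mathbf 1)=w(0)$. ∎

Under (6), the recursion
$$q_k=w_k(y)\Big(g_j(M_j(y))+\sum_{i\in\mathcal E_j^-}q_i\Big),\qquad k\in\mathcal E_j^+,\tag{7}$$
determines all flows as a Lipschitz function $q=\Pi(y)$. They satisfy $0<q_i\le q_+:=|\mathcal L|g_+$.

The closed loop has a unique solution for all $t\ge0$. Indeed, during a time step of length $\min_{\mathcal P}V_i/q_+$, the pipe outlets see only water that was present at its start. Then $\dot X=\Pi(y)$ is an ordinary differential equation with a piecewise Lipschitz right-hand side. Each jump is passed once, since every $X_i$ increases strictly. The new profiles are again piecewise Lipschitz.

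### B. Passivity of the Pipes

Bars denote steady-state values. Define
$$h(u)=u-1-\log u,\qquad\psi_\kappa(v)=\kappa\,h(1-v/\kappa)\quad(v<\kappa).$$
Then $h\ge0$, $\psi_\kappa(0)=\psi_\kappa'(0)=0$, and
$$\psi_\kappa''(v)=\frac{\kappa}{(\kappa-v)^2},\qquad\partial_\kappa\psi_\kappa(v)=-h\Big(\frac{\kappa}{\kappa-v}\Big)\le0.\tag{8}$$
At an end of edge $i$ where the level changes at rate $v$, we use the supply rate
$$s_i(v)=(q_i-\bar q_i)\,v+q_i\,\psi_{\kappa_i}(v).$$

**Proposition 2.** For any $\bar q_i>0$, the storage function
$$H_i=\kappa_i\int_0^{V_i}h\big(\bar q_i\,\partial_xa_i/\kappa_i\big)\,dx\ \ge0$$
satisfies $\dot H_i=s_i(\dot a_{j(i)})-s_i(\dot y_i)$ along regular solutions.

*Proof.* Drop the index $i$. By (3), $\dot H$ is the value of $\kappa q\,h(\bar q\,\partial_xa/\kappa)$ at the inlet minus its value at the outlet. By (4), at an end with rate $v$ this value is
$$\kappa q\,h\Big(\frac{\bar q}{q}\Big(1-\frac v\kappa\Big)\Big)=\kappa q\,h(\bar q/q)+s(v).$$
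The first term is the same at both ends and cancels. ∎

For a direct feed, the same identity holds with $H_i=0$.

### C. Passivity of the Junctions

**Proposition 3.** Let Assumptions 2 and 3 hold, and let junction $j$ use (6). For any steady state of the junction,
$$H_j=\bar Q_j(a_j-\bar a_j)-\sum_{k\in\mathcal E_j^+}\bar q_k(y_k-\bar y_k)+\int_{\bar a_j}^{a_j}\big(g_j(s)-g_j(\bar a_j)\big)\,ds$$
is nonnegative. Along regular solutions,
$$\dot H_j=\sum_{k\in\mathcal E_j^+}s_k(\dot y_k)-\sum_{i\in\mathcal E_j^-}s_i(\dot a_j)-D_j.$$
With $\psi=\psi_\kappa$ for $\kappa=\max_{k\in\mathcal E_j^+}\kappa_k$, the dissipation satisfies
$$D_j\ge Q_j\Big(\sum_kw_k\psi(\dot y_k)-\psi(\dot a_j)\Big)+g_j(a_j)\,\psi(\dot a_j)\ge0.\tag{9}$$

*Proof.* Since $\bar q_k=\bar Q_j\partial_kM_j(\bar y)$, the first two terms of $H_j$ have a nonnegative sum by convexity of $M_j$. The integral is nonnegative because $g_j$ is nondecreasing.

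Proposition 1 gives $\dot a_j=\sum_kw_k\dot y_k$, that is, $Q_j\dot a_j=\sum_kq_k\dot y_k$. Together with the volume balance, this yields
$$\dot H_j=\sum_k(q_k-\bar q_k)\dot y_k-\sum_i(q_i-\bar q_i)\dot a_j.$$
Therefore $D_j=\sum_kq_k\psi_{\kappa_k}(\dot y_k)-\sum_iq_i\psi_{\kappa_i}(\dot a_j)$. By (8) and Assumption 2, $\psi_{\kappa_k}\ge\psi\ge\psi_{\kappa_i}$, which proves the first inequality in (9). The second is Jensen's inequality. ∎

## VI. Modular Stability Analysis

### A. Global Stability

**Lemma 1.** Under Assumptions 1 and 3, every choice of shares gives exactly one steady state. Every stationary solution of (1)–(2) with positive flows is obtained in this way, with $c_k=\bar q_k\bar T_k/(\bar Q_j\bar T_j)$.

*Proof.* See Appendix A.

**Lemma 2.** Let Assumptions 1–3 and (6) hold, and let $R>0$. Solutions with $\|a(0)-\bar a\|\le R$ are uniformly bounded, and their flows have a common lower bound $q_->0$. They are regular for $t\ge t_1:=n\tau$, where $\tau=\max_iV_i/q_-$, with common bounds on the slopes.

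*Proof.* See Appendix B.

Let $H$ be the sum of all storage functions, and let $D=\sum_jD_j$. Every supply rate at a junction occurs twice with opposite signs, and those at the DGUs vanish. Hence
$$\dot H=-D\le0\qquad\text{for almost all }t\ge t_1.\tag{10}$$

**Theorem 1.** Let Assumptions 1–3 hold, and let every confluence use heat sharing with arbitrary positive shares. Then the unique steady state $\bar a$ is globally asymptotically stable. More precisely, for every $R>0$ there are $C,\alpha>0$, depending on the network, such that
$$\|a(t)-\bar a\|\le Ce^{-\alpha t}\,\|a(0)-\bar a\|\qquad(t\ge0)$$
whenever $\|a(0)-\bar a\|\le R$.

*Proof.* See Appendix C.

**Remark 1.** Initial profiles may have jumps and need not be monotone. Theorem 1 therefore applies after any finite sequence of changes in demands, shares, DGU temperatures, or topology that preserves Assumptions 1–3. A higher control level may use the shares for dispatch without checking stability.

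### B. Necessity of Heat Sharing

Proposition 1 shows that our storage functions lead to (6). The next result shows that stability itself does.

**Theorem 2.** Let $w$ be a mixing law for $N\ge2$ inlets that is not of the form (6). Then there is a network satisfying Assumptions 1–3 that has an unstable steady state or two distinct steady states. In this network, all confluences use $w$, all pipes have the same cooling rate, and every consumer is of constant-flow or constant-power type.

*Proof.* See Appendix D.

Lemma 1 and Theorems 1 and 2 solve Problem 1. Theorem 2 concerns guarantees that hold for all networks. Its counterexamples may need extreme parameters, and other laws may work in a particular network.

### C. Interconnection with the Hydraulic Dynamics

We now replace $q=\Pi(y)$ by
$$\delta\,\dot{\hat y}=y-\hat y,\qquad\varepsilon\,\dot\xi=f(\xi,\hat y),\qquad q=B\xi.\tag{11}$$
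Here $\hat y$ contains the filtered measurements, $\xi$ is the state of the hydraulics and their controllers, and $B$ is a matrix. The node levels follow from the heat balance in (2) with the actual inlet flows. The volume balance need only hold in steady state, so elastic nodes are admitted.

Fix $R>0$ and consider all vectors $y(t)$ that occur in Theorem 1 for this $R$. Let $Y$ be a compact set containing the closure of these vectors in its interior.

**Assumption 4.** The map $f$ is locally Lipschitz. For each constant $\hat y\in Y$, the system $\dot\xi=f(\xi,\hat y)$ has an equilibrium $\bar\xi(\hat y)$ with $B\bar\xi(\hat y)=\Pi(\hat y)$. This equilibrium is Lipschitz in $\hat y$ and locally exponentially stable, uniformly on $Y$.

**Remark 2.** Assumption 4 is an exponential version of the conclusion of [1, Thm. 1]. As an example, take a rigid network with a tree-shaped return layer and constant pump heads. Use the valve controller of [1, Prop. 4] on the controlled edges, with setpoints computed from $\hat y$ by (7). The linearization has the form $\mathbf J\ddot z+\mathbf R\dot z+\mathbf Kz=0$. Its matrices are symmetric and positive definite if the heads keep the steady-state valve inputs positive on $Y$. Assumption 4 then holds.

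Call a Lipschitz profile *matched* if its inlet values equal the node levels given by the DGUs and by (6).

**Theorem 3.** Under Assumptions 1–4, there are $\delta_0,\beta,C>0$ with the following property. Let $0<\delta\le\delta_0$ and $0<\varepsilon\le\delta_0\delta$. Let $a^0$ be a matched profile with outlet values $y^0$ and $\|a^0-\bar a\|_{\rm Lip}\le R$. If
$$e_0:=\|a(0)-a^0\|+|\hat y(0)-y^0|+|\xi(0)-\bar\xi(\hat y(0))|\le\delta_0,$$
then the solution exists for all $t\ge0$, has positive flows, and satisfies
$$\|a(t)-\bar a\|+|\hat y(t)-\bar y|+|\xi(t)-\bar\xi(\bar y)|\le Ce^{-\beta t}\big(\|a^0-\bar a\|_{\rm Lip}+e_0\big).$$

*Proof.* See Appendix E.

## VII. Examples

### A. Fixed Feed Flow and Heat Sharing

Let the ground be at 10 °C. Two DGUs at 100 °C and 50 °C feed a confluence directly, with steady flow fractions 0.3 and 0.7. The mixture, at 65 °C, passes through a pipe to a constant-power consumer with a return temperature of 40 °C. Let $\varrho=e^{-\kappa V/\bar q}>6/11$, and let the flow limits be inactive at the steady state.

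Suppose that the colder DGU holds its flow constant. A small temperature jump that reaches the consumer changes the flow at once and creates a new jump at the confluence. To first order, the jump in level is amplified by
$$\frac{35\varrho}{55\varrho-30}\ge1.4$$
on each pass. The steady state is unstable by the local argument in Case 1 of Appendix D. This is the mechanism studied in [3].

Under heat sharing with $c=(27/55,\,28/55)$, the same operating point is globally asymptotically stable.

### B. Unordered Cooling Rates

Let one DGU feed one consumer through two pipes in series. Both have unit volume, and the upstream rate $\kappa_1$ exceeds the downstream rate $\kappa_2$. Regard $u=1/q$ as a function of the delivered volume $X$. Up to a constant, the level at the consumer is
$$\kappa_2\int_{X-1}^{X}u+\kappa_1\int_{X-2}^{X-1}u.$$
Choose $\theta\in(0,\pi)$ with $\cos\theta=-(\kappa_1+\kappa_2)/(2\kappa_1)$. The displayed operator then multiplies $\cos\theta X$ by $-2\kappa_1\sin\theta/\theta$.

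Let $1/g$ be affine near the steady state, with slope $-\theta/(2\kappa_1\sin\theta)$. Then $u=\bar u+\epsilon\cos\theta X$ is an exact periodic solution for all small $\epsilon$. This network has no confluence, so no mixing law can replace Assumption 2.

## VIII. Conclusion

Under acyclic flow directions, ordered cooling rates, and monotone consumers, fixed heat shares give a modular, global stability guarantee for meshed, multi-source supply networks. No other law in the class of Definition 1 does so. The guarantee extends semiglobally to fast hydraulic loops of the kind designed in [1].

Flow reversals, heat storage in pipe walls, and cascades fed by return water of unregulated temperature are not covered.

## Appendix A: Proof of Lemma 1

For $\ell\in(0,\infty)^{\mathcal P}$, define levels recursively from the DGUs by
$$y_i(\ell)=a_{j(i)}(\ell)+\ell_i,\qquad a_j(\ell)=M_j(y(\ell)),$$
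with $\ell_i=0$ on direct feeds. Steady states correspond exactly to solutions of $\Pi_i(y(\ell))=\kappa_iV_i/\ell_i$, $i\in\mathcal P$.

Let $G_j$ be a primitive of $g_j$, and put
$$E(\ell)=\sum_{j\in\mathcal L}G_j(a_j(\ell))-\sum_{i\in\mathcal P}\kappa_iV_i\log\ell_i.$$
Since $\nabla M_j=w$, the chain rule for the first sum is the recursion (7). Thus
$$\partial_iE=\Pi_i(y(\ell))-\kappa_iV_i/\ell_i,$$
and the steady states are the critical points of $E$.

The functions $M_j$ and $G_j$ are convex and increasing. Hence the first sum is convex and $E$ is strictly convex. All levels are bounded below, and $M_j(y)\ge y_k+\log c_k$. Following a path from each pipe to a consumer shows that the first sum is at least $g_-\max_i\ell_i$ minus a constant. So $E$ tends to infinity at infinity and at the boundary of its domain. It therefore has exactly one critical point $\bar\ell$.

Monotonicity of the gradient of the first sum also gives, for later use,
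$$\sum_{i\in\mathcal P}\Big(\Pi_i(y(\ell))-\frac{\kappa_iV_i}{\ell_i}\Big)(\ell_i-\bar\ell_i)\ge\sum_{i\in\mathcal P}\kappa_iV_i\frac{(\ell_i-\bar\ell_i)^2}{\ell_i\bar\ell_i}.\tag{12}$$

Finally, the shares stated in the lemma sum to one by (2). Substituting them in (6) gives $w_k(\bar y)=\bar q_k/\bar Q_j$. ∎

## Appendix B: Proof of Lemma 2

*Step 1: An integral bound.* Subtract from all levels a constant, depending only on the network and $R$, so that the initial profiles and the DGU levels lie in an interval $[0,b_0]$. Denote the shifted levels by $b$. Levels increase along characteristics, and mixed levels lie between the inlet levels. Hence $b\ge0$.

Let $U=\sum_{i\in\mathcal P}\int_0^{V_i}b_i\,dx\ge0$. Then
$$\dot U=\sum_{i\in\mathcal P}\kappa_iV_i+\sum_{i\in\mathcal E}q_i\big(b_{j(i)}-b_i^{\rm out}\big).$$
Jensen's inequality in (2) gives $Q_jb_j\le\sum_kq_kb_k^{\rm out}$ at each junction. Consequently,
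$$\dot U\le C_0-g_-\sum_{j\in\mathcal L}b_j,\qquad C_0=\sum_{i\in\mathcal P}\kappa_iV_i+q_+b_0.\tag{13}$$

*Step 2: Slow pipes produce cold consumers.* Call an interval $[t_0,t_0+L]$ *slow* if, for some pipe $i_1$, the integral of $q_{i_1}$ over it is at most $V_{i_1}$. Let $I_r$ be its final subinterval of length $2^{-r}L$. Choose a directed path $i_1,\dots,i_m$ that ends at a consumer. It consists of $m\le n$ pipes. With $\gamma=\max_k\log(1/c_k)$, we claim that
$$b_{i_r}^{\rm out}\ge\kappa_-2^{-r}L-(r-1)\gamma\quad\text{on }I_r.$$

For $r=1$, the leaving water has been in the pipe since $t_0$, which proves the claim. Water that leaves $i_{r+1}$ during $I_{r+1}$ falls under one of two cases. If it entered during $I_r$, its entry level was at least $b_{i_r}^{\rm out}-\gamma$. Otherwise it has spent at least $2^{-r-1}L$ in the pipe. Both cases give the claim for $r+1$.

The consumer at the end of the path thus has $b_j\ge\kappa_-2^{-n}L-n\gamma$ on $I_n$. Integrating (13) gives
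$$g_-2^{-n}L\,\big(\kappa_-2^{-n}L-n\gamma\big)\le U(t_0)+C_0L.\tag{14}$$

*Step 3: Uniform bounds.* Fix $t^*>0$, and let $L$ be the largest length of a slow interval in $[0,t^*]$. Within $[0,t^*]$, no water stays in one pipe longer than $L$. Induction along the graph gives
$$b\le b_0+nL\max_i\kappa_i\quad\text{on }[0,t^*].$$
The right side of (14) is therefore bounded by an affine function of $L$, while the left side is quadratic. This bounds $L$, and hence $b$, independently of $t^*$. By (6), all fractions $w_k$ are bounded away from zero. By (7) and Assumption 1, so are all flows.

*Step 4: Regularity.* Residence times are at most $\tau$. Define the *depth* of a node as the largest number of edges on a path to it. We claim that at a node $j$ of depth $r$, the level is Lipschitz for $t\ge r\tau$, and $\kappa_i-\dot a_j$ lies between uniform positive constants for every $i\in\mathcal E_j^-$.

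This is clear at the DGUs. Suppose it holds at $j(i)$ for a pipe $i$. By (4), the slopes entering that pipe lie between positive constants. After a further time $\tau$, the same holds for all its slopes and for $\kappa_i-\dot y_i$. For a direct feed, $\kappa_i-\dot y_i=\kappa_-$. At a junction,
$$\kappa_i-\dot a_j=\sum_kw_k\big[(\kappa_i-\kappa_k)+(\kappa_k-\dot y_k)\big],$$
so Assumption 2 completes the induction. ∎

## Appendix C: Proof of Theorem 1

Constants below depend only on the network and $R$. For $t\ge t_1$, let $\omega(t)$ be the largest oscillation of any flow on $[t-t_1,t]$.

*Step 1: Nearly constant flows imply a nearly steady state.* If the water leaving pipe $i$ at time $s$ entered at time $\sigma$, then (4) gives
$$\dot y_i(s)=\kappa_i\Big(1-\frac{q_i(s)}{q_i(\sigma)}\Big)+\frac{q_i(s)}{q_i(\sigma)}\,\dot a_{j(i)}(\sigma).$$
By induction, a node of depth $r$ has $|\dot a_j|\le C\omega(t)$ almost everywhere on $[t-t_1+r\tau,t]$. Pipes start at depth at most $n-1$. Hence, by (4),
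$$\partial_xa_i(t,x)=\kappa_i/q_i(t)+O(\omega(t))\tag{15}$$
throughout every pipe.

Put $\ell_i=y_i(t)-a_{j(i)}(t)$. These numbers lie between positive constants, and $q(t)=\Pi(y(\ell))$. Integrating (15) gives $q_i(t)-\kappa_iV_i/\ell_i=O(\omega(t))$. Now (12) yields $|\ell-\bar\ell|\le C\omega(t)$. The same bound follows for the deviations of the node levels and flows. With (15), we obtain
$$\|a(t)-\bar a\|_{\rm Lip}\le C\omega(t),\qquad H(t)\le C\omega(t)^2.\tag{16}$$
The second bound uses $H_j\le C|y-\bar y|^2$ and the estimate $h(u)\le C(u-1)^2$ on compact subsets of $(0,\infty)$.

*Step 2: Dissipation controls the change of the flows.* By (4) and Lemma 2, the rates of all node and outlet levels are bounded for $t\ge t_1$. The functions $\psi$ in (9) are uniformly convex on the relevant range, by (8). Hence
$$\sum_{j\in\mathcal L}\dot a_j^2+\sum_j\sum_{k\in\mathcal E_j^+}(\dot y_k-\dot a_j)^2\le CD.$$
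Differentiating (6) gives $\dot w_k=w_k(\dot y_k-\dot a_j)$. By (7), each flow is a polynomial in the fractions $w_k$ and the consumer flows. Therefore $|\dot q|^2\le CD$. The Cauchy–Schwarz inequality and (10) give
$$\omega(t)^2\le C\big(H(t-t_1)-H(t)\big),\qquad t\ge2t_1.\tag{17}$$

Combining (16) and (17), we find $\vartheta<1$ with $H(t)\le\vartheta H(t-t_1)$ for $t\ge2t_1$. Since $H$ is nonincreasing, it decays exponentially. Using (16) and (17) once more,
$$\|a(t)-\bar a\|^2\le Ce^{-2\alpha t}H(t_1),\qquad t\ge2t_1.\tag{18}$$

*Step 3: The initial interval.* Let $a$ and $a'$ solve (1) with positive flows $q$ and $q'$, the same DGU levels, and junction levels given by $M_j$. Suppose that $a'$ is Lipschitz with slopes bounded by $K$.

Along a characteristic of $a$, the difference $a-a'$ changes at a rate of at most $K|q-q'|$. Junctions do not increase its maximum, since $M_j$ is 1-Lipschitz. Tracing characteristics backward gives
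$$\|a(t)-a'(t)\|\le\|a(0)-a'(0)\|+K\int_0^t|q-q'|.\tag{19}$$
Take $a'=\bar a$. Since $\Pi$ is Lipschitz, Gronwall's inequality gives $\|a(t)-\bar a\|\le C\|a(0)-\bar a\|$ on $[0,2t_1]$. Thus $\omega(t_1)\le C\|a(0)-\bar a\|$, and (16) and (18) finish the proof. ∎

## Appendix D: Proof of Theorem 2

All pipes have cooling rate one.

### Case 1: $\partial_QM(y^\circ,Q^\circ)\ne0$ at some point

Let DGUs with levels $y^\circ$ feed one confluence directly. A single pipe leads from there to a constant-power consumer. Let $\bar T$ be the steady outlet temperature at the flow $Q^\circ$. Choose $P=Q^\circ(\bar T-T_{\rm r})$ and inactive flow limits.

The level at the pipe inlet is $\Gamma(y(t))$, where $y(t)$ is the outlet level and $\Gamma=M(y^\circ,g(\cdot))$. Since
$$g'(\bar y)=\frac{Q^\circ\bar T}{\bar T-T_{\rm r}},$$
we can choose $T_{\rm r}\in(0,\bar T)$ so that $|\Gamma'|\ge\mu>1$ on a bounded interval around $\bar y$.

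Perturb the steady profile by an arbitrarily small jump. The jump reaches the outlet unchanged in finite time. It then creates a jump at the inlet that is at least $\mu$ times as large. This repeats as long as $y(t)$ stays in the interval. Hence $y(t)$ leaves the interval, and the steady state is unstable.

### Case 2: $M$ does not depend on $Q$

By Proposition 1, there are $y^\circ$, $Q^\circ$, and an inlet, say the first, with
$$p:=w_1(y^\circ,Q^\circ)\ne m:=\partial_1M(y^\circ).$$
Since $Qw_1(y^\circ,Q)\to0$ as $Q\to0$, the mean value theorem gives $Q'>0$ with $\partial_Q(Qw_1)(y^\circ,Q')=p$.

For equal inlet levels, differentiating (5) and using $\sum_kw_k=1$ gives
$$M(s\mathbf 1)=s,\qquad w(s\mathbf 1,Q)=\nabla M(s\mathbf 1).\tag{20}$$
Put $\lambda=M(y^\circ)$ and $p'=\partial_1M(\lambda\mathbf 1)\in(0,1)$.

*Step 1: The network.* We use two mains, A and B, with parameters $\Lambda,\epsilon>0$. Each starts at a DGU and ends at a consumer with constant flow $1/\epsilon$.

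- Main A is a pipe of volume $\Lambda/\epsilon$, followed by a junction that serves as a tap.
- Main B is a pipe of volume $\Lambda/\epsilon$, a tap, a pipe of volume $|\lambda-y_1^\circ|/\epsilon$, and a second tap. The two taps coincide if $\lambda=y_1^\circ$.

Choose the DGU levels so that, without further draws, the tap of A has level $y_1^\circ$, and the taps of B have levels $y_1^\circ$ and $\lambda$ in the appropriate order.

We add two consumers with prescribed flows $g=(g_1,g_2)$. For the moment, their connecting edges have zero volume.

Consumer 1 is supplied through two confluences. The first takes inlet 1 from A, and each other inlet $k$ from a separate DGU of level $y_k^\circ$. Its output enters inlet 1 of the second confluence. The other inlets of the second confluence come from the tap of B with level $\lambda$.

Consumer 2 is supplied through a complete $N$-ary tree of confluences. Each leaf inlet is connected to the tap of level $y_1^\circ$ on either A or B. Let $u$ be the total flow fraction taken from A at these nominal levels. The leaf fractions tend to zero uniformly with the depth of the tree, so the attainable values of $u$ are dense in $(0,1)$. Since $p>0$, we can place
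$$\frac{u\,(1-p')}{(1-u)\,p'}$$
strictly between $m$ and $p$. The matrices
$$S=\begin{bmatrix}p'm&1-p'\\u&1-u\end{bmatrix},\qquad W=\begin{bmatrix}p'p&1-p'\\u&1-u\end{bmatrix}$$
then have determinants of opposite signs.

*Step 2: The steady response.* A main pipe of volume $v/\epsilon$ that carries an additional flow $z$ raises the level by $v/(1+\epsilon z)$. The steady-state equations for $y$ therefore extend in a $C^1$ manner to $\epsilon=0$. There, their solution does not depend on $g$, and their Jacobian in $y$ is triangular with unit diagonal.

By the implicit function theorem, for each fixed $g$ the levels at consumers 1 and 2 are
$$(\lambda,y_1^\circ)^\top+\epsilon\,\Phi(g)+o(\epsilon),\qquad\Phi(g)=-\Lambda S\,z(g)+\Phi_0(g).$$
Here $z(g)$ lists the total draws from A and B at $\epsilon=0$. The $C^1$ term $\Phi_0$ comes from the second pipe of B and does not depend on $\Lambda$. The matrix $S$ appears by (20) and the definition of $m$. Explicitly,
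$$z(g)=\begin{bmatrix}p'g_1\,w_1(y^\circ,p'g_1)+ug_2\\(1-p')g_1+(1-u)g_2\end{bmatrix}.$$
At $g^\circ=(Q'/p',1)$, the Jacobian of $z$ is $W^\top$. Hence, for large $\Lambda$,
$$\det\Phi'(g^\circ)=\Lambda^2\det S\,\det W+O(\Lambda)<0.$$
So $\Phi'(g^\circ)$ has a positive eigenvalue, with a real eigenvector $\nu$.

*Step 3: Two steady states.* Let $g^\pm=g^\circ\pm\theta\nu$. Choose first $\theta>0$ and then $\epsilon>0$ small. The corresponding consumer temperatures satisfy $T_r^+-T_r^-=O(\epsilon)$ and
$$(g_r^+-g_r^-)(T_r^+-T_r^-)<0\qquad\text{whenever }\nu_r\ne0.\tag{21}$$
All flows are positive. By the implicit function theorem, both steady states and (21) persist when the connecting edges are given small positive volumes.

If $\nu_r=0$, let consumer $r$ have constant flow. Otherwise, give it the return temperature and demand
$$T_{{\rm r},r}=\frac{g_r^+T_r^+-g_r^-T_r^-}{g_r^+-g_r^-},\qquad P_r=-g_r^+g_r^-\,\frac{T_r^+-T_r^-}{g_r^+-g_r^-},$$
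with flow limits that contain $g_r^\pm$. The return temperature is positive for small $\epsilon$, and $P_r>0$ by (21). Both states satisfy $g_r^\pm(T_r^\pm-T_{{\rm r},r})=P_r$. They are distinct steady states of the same closed loop. ∎

## Appendix E: Proof of Theorem 3

Let $a^{\rm v}$ be the auxiliary solution of (1) that starts from $a^0$, is transported by the actual flows, and has junction levels $M_j(y^{\rm v})$. Define
$$\eta=\|a-a^{\rm v}\|+|\hat y-y^{\rm v}|,\qquad\zeta=|\xi-\bar\xi(\hat y)|,\qquad d=q-\Pi(y^{\rm v}).$$
Then $|d|\le C(\eta+\zeta)$.

Local existence follows by the stepping argument of Section V-A. We work on an interval $[0,t^*]$ on which
$$\eta+\zeta\le\rho,\qquad\hat y\in Y,\qquad q_-/2\le q_i\le2q_+,\tag{22}$$
with a small $\rho$ fixed below. Write $[\phi]=\sup_{t\le t^*}e^{\beta t}|\phi(t)|$, using $\|\cdot\|$ for profiles. All constants are independent of $t^*$, $\delta$, and $\varepsilon$.

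*Step 1: The auxiliary solution.* By (4) and induction along the graph, the slopes of $a^{\rm v}$ are uniformly bounded. Choose $t_2$ so that the factor in Theorem 1 is at most $1/2$ at time $t_2$.

On each interval $[lt_2,(l+1)t_2]$, compare $a^{\rm v}$ with the solution of the ideal closed loop that starts from $a^{\rm v}(lt_2)$. By (19) and Gronwall's inequality, they differ by at most $C\sup|d|$, with the supremum taken over that interval. Thus
$$\|a^{\rm v}((l+1)t_2)-\bar a\|\le\tfrac12\|a^{\rm v}(lt_2)-\bar a\|+C\sup|d|.$$
For small $\rho$, induction keeps all these starting profiles within distance $R$ of $\bar a$. Moreover, $\hat y$ and $q$ stay within $C\rho$ of values taken by ideal solutions. The last two conditions in (22) therefore hold with a margin.

Choose $\beta$ with $e^{\beta t_2}=3/2$. Summing the recursion gives
$$[a^{\rm v}-\bar a]+[q-\bar q]\le C\big(\|a^0-\bar a\|+[\eta]+[\zeta]\big).\tag{23}$$
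Subtract the steady-state identities from (4) and argue along the graph. Since residence times are at most $2\tau$, we obtain
$$[\dot y^{\rm v}]\le C\big(\|a^0-\bar a\|_{\rm Lip}+[q-\bar q]\big).\tag{24}$$

*Step 2: The hydraulic error.* By Assumption 4, the system with frozen $\hat y$ halves small errors in a time $\varepsilon t_3$, for some fixed $t_3$. Over such an interval, the actual and frozen solutions differ by at most $C\varepsilon\sup|\dot{\hat y}|$. The equilibrium $\bar\xi(\hat y)$ moves by at most the same order. Also, $\delta|\dot{\hat y}|=|y-\hat y|\le\eta$. For small $\rho$ and $\varepsilon$, summing this recursion gives
$$[\zeta]\le C\big(e_0+(\varepsilon/\delta)[\eta]\big).\tag{25}$$

*Step 3: The thermal error.* The difference $a-a^{\rm v}$ is constant along characteristics. The filter error obeys
$$\delta\,\tfrac{d}{dt}(\hat y_k-y_k^{\rm v})=-(\hat y_k-y_k^{\rm v})+(y_k-y_k^{\rm v})-\delta\,\dot y_k^{\rm v}.$$
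For $\beta\delta\le1/2$, it follows that
$$[\hat y_k-y_k^{\rm v}]\le e_0+2[y_k-y_k^{\rm v}]+2\delta[\dot y^{\rm v}].$$
The actual inlet fractions at a junction are $w_k(\hat y)+O(\zeta)$, and $w_k$ involves only the inlets of that junction. Hence
$$|a_j-a_j^{\rm v}|\le C\Big(\zeta+\max_{k\in\mathcal E_j^+}\big(|y_k-y_k^{\rm v}|+|\hat y_k-y_k^{\rm v}|\big)\Big).$$
Induction along the acyclic graph yields
$$[\eta]\le C\big(e_0+[\zeta]+\delta[\dot y^{\rm v}]\big).\tag{26}$$

*Step 4: Closing the estimates.* Combining (23)–(26),
$$[\eta]+[\zeta]\le C\big(e_0+\delta\|a^0-\bar a\|_{\rm Lip}\big)+C(\delta+\varepsilon/\delta)\big([\eta]+[\zeta]\big).$$
For small $\delta_0$, the last term can be absorbed on the left, and the resulting bound is below $\rho/2$. All conditions in (22) then hold with a margin, so they persist for all time. This bound and (23) give the stated estimate. ∎
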